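# Adapting to Each Arm's Unknown Drift in Restless Bandits with Non-Stationary Transition Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless multi-armed bandits (RMABs) model the sharing of a scarce resource among $N$ Markovian arms. We consider episodic RMABs in which the kernel of arm $n$ is unknown and drifts by a total amount $V_n$ over $T$ episodes. Shisher, Tripathi, Chiang and Brinton bound a Lagrangian regret by $\tilde O(\sum_n V_n^{1/3}T^{2/3})$, assuming known budgets and a visitation condition. With unknown budgets, their bound gains a $T^{4/5}$ term. We obtain the drift term $\tilde O(\sum_n V_n^{1/3}T^{2/3})$ with neither assumption and with only a $\sqrt T$ additive term. For Lagrangian regret, our algorithm runs in polynomial time. Given an exact planner, the same drift term holds for the reward lost against the optimal policy under the hard activation constraint. This term improves on the general parameter-free reduction of Wei and Luo by a factor of up to $N^{2/3}$. We prove that it is optimal when a constant fraction of the arms can be activated.

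## 1 Introduction

In an RMAB [1], a decision maker (DM) activates at most $M$ of $N$ arms in each time slot. Every arm then moves according to a kernel that depends on whether it was activated. In networking applications these kernels are seldom known, and they change at very different speeds:

- In wireless scheduling, the channel of a vehicle changes quickly, while that of a fixed sensor hardly changes.
- In load balancing, a few servers may see volatile background traffic while the rest are stable.

A learner should discard old data about the fast arms and keep it for the slow ones. Shisher et al. [2] do so by giving each arm a window matched to its variation budget $V_n$. The task is harder when the budgets are unknown. An arm can drift in states that the current policy avoids, and exploring it takes activations from the other arms. This leads to our question:

> ***Can a learner that knows none of the variation budgets pay for each arm only according to that arm's own drift?***

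### 1.1 Outline and Summary of Contributions

- **Algorithm Design.** We supplement an optimistic windowed learner with rare random *audits* of single arms (Algorithm 2). Audits do not track the kernels. They estimate, by importance weighting, how much each arm's stale data costs, and this estimate sets the arm's window.
- **Dynamic Regret Analysis.** Theorem 3, our main result, bounds the regret against the optimal constrained policy without knowledge of the budgets. Theorem 4 is its polynomial-time Lagrangian version. Neither assumes visitation, ergodicity, indexability or a per-episode limit on drift.
- **Lower Bound.** Theorem 2 is a lower bound for each budget vector $(V_1,\dots,V_N)$. Lower bounds were left open in [2].
- **Wireless Scheduling Application.** Section 5 specializes the results to age-of-information scheduling.

The table omits logarithms and the dependence on the state space and episode length.

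| Result | Budgets | Regret notion | Bound |
|---|---|---|---|
| [2], visitation condition | known | Lagrangian | $\sum_n V_n^{1/3}T^{2/3}$ |
| [2], visitation condition | unknown | Lagrangian | $\sum_n (V_n^{1/3}T^{2/3}+T^{4/5})$ |
| Rate offered by [3], see Section 1.2 | unknown | reward | $N^{2/3}(\sum_n V_n)^{1/3}T^{2/3}+N\sqrt T$ |
| **Theorem 3** | unknown | reward | $\sum_n V_n^{1/3}T^{2/3}+N\sqrt{k^*T}$ |
| **Theorem 4** | unknown | Lagrangian | $\sum_n V_n^{1/3}T^{2/3}+N\sqrt T$ |
| **Theorem 2** (lower bound, $M=\Theta(N)$) | known | reward | $\sum_n V_n^{1/3}T^{2/3}+N\sqrt T$ |

Here $k^*\in[N]$ is an effective number of drifting arms. The fourth row never exceeds the third by more than a constant factor.

### 1.2 Related Works

Wang et al. [4] analyzed optimistic Whittle indices for stationary RMABs through a Lagrangian regret, and [2] extended the approach to drifting kernels. With unknown budgets, [2] states the per-arm bound $\tilde O(T^{2/3}(V_n+2T/J)^{1/3}+\sqrt{TJ})$ for a grid size $J$. The best choice of $J$ leaves a $T^{4/5}$ term. Hung et al. [5] obtain $\tilde O(N^2(\sum_nV_n)^{1/4}T^{3/4})$ in a non-episodic model with known budgets. Li et al. [6] study piecewise-stationary RMABs against an oracle that restarts at the change points.

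The MASTER reduction of Wei and Luo [3] turns a suitable learner with stationary regret $c_1\sqrt T$ into one with dynamic regret $\tilde O(c_1^{2/3}\Delta^{1/3}T^{2/3}+c_1\sqrt T)$, where $\Delta$ is the unknown total drift. For RMABs with $M=\Theta(N)$, $c_1$ is at least of order $N$, and $\Delta$ can be of order $\sum_nV_n$. This gives the third row of the table. The loss arises because a restart erases the data of every arm.

Levy et al. [7] localize restarts in stateless bandits with unknown per-class switching budgets $L_n$. With one arm per class, their bound $\tilde O(\sqrt{NT\sum_n(L_n+1)})$ also pools the budgets. We know of no earlier parameter-free RMAB bound whose drift term is $\sum_nV_n^{1/3}T^{2/3}$.

Several of our tools are borrowed:

- Random exploration on dyadic time scales comes from [8, 9, 3]. Keeping monitoring data separate also appears in [7].
- Rewarding an artificial absorbing state goes back to E³ and R-max [10, 11]. Sending the missing mass of a lower confidence kernel to a terminal state is used in [12].
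- Changing one factor of a product kernel at a time is standard for factored MDPs [13].
- Periodic restarts and the segment construction of our lower bound follow [14].

Our contribution is the single-arm audit, the importance-weighted attribution of its findings, and their analysis under a shared constraint.

## 2 Online Problem Setting

There are $T$ episodes of $H$ slots. Each arm has a state space $\mathcal S$ of size $S$, actions $\{0,1\}$, and a known reward $r_n(x)\in[0,1]$, where $x=(s,a)$. In episode $t$, arm $n$ starts from a fixed state and follows an unknown kernel $P_{n,t}$. Arms move independently given the actions, and the DM observes all transitions. The kernel sequence is fixed before play begins.

For a discount factor $\gamma\in(0,1]$, let

$$J_t(\pi)=\mathbb E\Big[\sum_{h=1}^H\sum_{n=1}^N\gamma^{h-1}r_n(x_{n,h})\,\Big|\,\pi,(P_{n,t})_{n=1}^N\Big].$$

A policy is *feasible* if it activates at most $M$ arms in every slot. Let $J_t^*$ be the largest value of a feasible policy, possibly randomized and history-dependent. The dynamic regret of feasible policies $\pi_1,\dots,\pi_T$ is

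$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(J_t^*-J_t(\pi_t)\big).$$

### 2.1 Lagrangian Relaxation

For a price $\lambda\ge0$ and an unconstrained policy $\pi$, put

$$\mathcal L_t(\pi,\lambda)=J_t(\pi)-\lambda\,\mathbb E\sum_h\gamma^{h-1}\Big(\sum_na_{n,h}-M\Big).$$

Maximizing $\mathcal L_t(\cdot,\lambda)$ splits into $N$ single-arm problems. Given prices $\lambda_t$, define

$$\mathrm{Reg}_{\mathcal L}(T)=\sum_{t=1}^T\Big(\max_\pi\mathcal L_t(\pi,\lambda_t)-\mathcal L_t(\pi_t,\lambda_t)\Big).$$

The regret in [2] uses $\min_\lambda\max_\pi\mathcal L_t$ as its benchmark, so it is at most $\mathrm{Reg}_{\mathcal L}(T)$. A learner that picks its own prices can make either quantity nonpositive by setting $\lambda_t=H$ and idling. We therefore take $\mathrm{Reg}(T)$ as the main criterion, and we bound $\mathrm{Reg}_{\mathcal L}(T)$ for a whole class of price rules.

### 2.2 The Transition Kernel Model

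**Non-Stationarity.** Let

$$v_{n,t}=\max_x\|P_{n,t+1}(\cdot|x)-P_{n,t}(\cdot|x)\|_1 .$$

We assume only that $\sum_tv_{n,t}\le V_n\le 2T$, whereas [2] requires $v_{n,t}\le V_n/T$ for each $t$. For a time interval $I$, let $V_n(I)$ be the sum of $v_{n,t}$ over those $t$ for which episodes $t$ and $t+1$ both lie in $I$. For the analysis only, we order the arms so that $V_1\ge\dots\ge V_N$.

**Sparsity.** The DM knows a number $\Gamma\le S$ such that, for each arm and each $x$, at most $\Gamma$ next states ever have positive probability. It need not know which states these are. The choice $\Gamma=S$ is always valid.

**Notation.** Fix a failure probability $\eta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set

$$\iota=C_0\log(2NSHT/\eta),\qquad c=\iota\sqrt{S\Gamma},\qquad \Phi=T^{2/3}\sum_{n=1}^N(S\Gamma V_n)^{1/3}.$$

The notation $\tilde O$ hides only absolute constants and powers of $\iota$.

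## 3 Online Learning with Known Variation Budgets

### 3.1 Lower Confidence Kernels

Suppose a data set for one arm contains $C(x)$ visits to $x$, of which $C(x,s')$ lead to $s'$. Its *lower kernel* is

$$L(s'|x)=\frac{\big(\sqrt{C(x,s')}-\sqrt\iota\big)_+^2}{\max\{C(x),1\}} .$$

For any sub-stochastic kernel $L$, define its missing mass and its excess over the current true kernel $P$ by

$$b_L(x)=1-\sum_{s'}L(s'|x),\qquad \delta_L(x)=\sum_{s'}\big(L(s'|x)-P(s'|x)\big)_+ .$$

Thus $b_L$ measures a shortage of data and $\delta_L$ measures staleness.

**Lemma 1.** *Consider a sequence of at most $T$ episodes, played with adaptively chosen policies.*

*(a) With probability at least $1-2NS^2(HT)^3e^{-\iota}$, the following holds for every arm $n$ and every lower kernel $L$ built from consecutive members of the sequence. Each row $L(\cdot|x)$ is entrywise at most a convex combination of the rows $P_{n,t}(\cdot|x)$ of those episodes. In particular, $\delta_L\le V_n(I)$ if $I$ contains those episodes and the current one.*

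*(b) Fix an arm and $m$ episodes with trajectories $(x_{i,h})$. If $L_i$ is built from the first $i-1$ of them, then*

$$\sum_{i=1}^m\frac1H\sum_{h=1}^Hb_{L_i}(x_{i,h})\le8c\sqrt m .$$

*Proof.* See Appendix A.1. ∎

### 3.2 Optimistic Planning

Given sub-stochastic kernels $L_n$ and weights $\theta_n\ge0$, form the following model. At $x$, arm $n$ earns its usual discounted reward and moves to $s'$ with probability $L_n(s'|x)$. With probability $b_{L_n}(x)$ it instead receives an undiscounted payment $\theta_nH$ and enters an absorbing state $\dagger$ with zero reward.

This model is a known RMAB with $S+1$ states per arm. Let $\mathrm{Plan}((L_n,\theta_n)_n)$ be an optimal feasible Markov policy for it. That policy can be run on the real system, which never visits $\dagger$.

Fix one episode, with kernels $P_n$, and let $\pi=\mathrm{Plan}((L_n,\theta_n)_n)$. We measure the model's errors along two trajectories. Along the real trajectory of $\pi$, define

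$$\beta_n=\frac1H\mathbb E\sum_hb_{L_n}(x_{n,h}),\qquad \omega_n=\frac1H\mathbb E\sum_h\delta_{L_n}(x_{n,h}).$$

Next, fix an optimal Markov policy $\pi^*$ for the real system and mark its trajectory at random. A transition $x\to s'$ of arm $n$ is *kept* with probability $\min\{1,L(s'|x)/P_n(s'|x)\}$ and is a *break* otherwise. A break is an *exit* with probability $b_L(x)/(b_L(x)+\delta_L(x))$ and a *miss* otherwise.

Since $\sum_{s'}(P_n-L)_+=b_L+\delta_L$, a step from $x$ is an exit with probability $b_L(x)$ and a miss with probability $\delta_L(x)$. Define

$$B_n(L)=\tfrac1H\Pr(\text{the first break of arm $n$ is an exit}),$$

$$D_n(L)=\tfrac1H\Pr(\text{the first break of arm $n$ is a miss}).$$

These two quantities do not depend on $\pi$, and $D_n(L)\le\max_x\delta_L(x)$.

**Lemma 2.** *Let $g=(J^*-J(\pi))/H^2\ge 0$, $B_n=B_n(L_n)$ and $D_n=D_n(L_n)$. Then*

$$g+\sum_n\theta_nB_n\le\sum_n\big[B_n+D_n+\theta_n\beta_n+(1+\theta_n)\omega_n\big].$$

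*Proof.* See Appendix A.2. ∎

The constraint couples the arms, but each arm's errors enter this inequality with a coefficient that is independent of $N$.

> **Algorithm 1: Known budgets**
>
> 1. For each arm $n$, split the episodes into windows of length $w_n=\min\{T,\lceil(cT/V_n)^{2/3}\rceil\}$.
> 2. In each episode, build $L_n$ from the earlier episodes of the current window of arm $n$.
> 3. Play $\mathrm{Plan}((L_n,1)_n)$.

### 3.3 Regret Analysis

**Theorem 1.** *With probability at least $1-\eta$, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le\tilde O\Big(H^2\big[\Phi+N\sqrt{S\Gamma T}\big]\Big).$$

*Proof.* See Appendix A.3. ∎

**Theorem 2.** *Let $d\ge0$ be an integer, $S=2^{d+1}+1$, $H\ge2d+2$, $T\ge2^d$ and $\gamma=1$. Let $T/2^d\ge V_1\ge\dots\ge V_N\ge0$. For every algorithm, even one that knows the budgets, there is an instance with $\Gamma=2$ obeying these budgets on which*

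$$\mathbb E\,\mathrm{Reg}(T)\ge\Omega\Big(H\sum_{n=1}^M\big[(SV_n)^{1/3}T^{2/3}+\sqrt{ST}\big]\Big).$$

*Proof.* See Appendix A.4. ∎

The sum over the first $M$ arms is at least $M/N$ times the sum over all arms. For $M=\Theta(N)$ and sparse kernels, Theorem 1 is therefore tight up to logarithms and a factor $H$.

## 4 Online Learning with Unknown Variation Budgets

The difficult term in Lemma 2 is $D_n$. It measures staleness along the optimal trajectory, which the learner does not see. We detect it through the *conflict* between two lower kernels,

$$e(L,L')=\max_x\Big(\sum_{s'}\max\{L(s'|x),L'(s'|x)\}-1\Big)_+\in[0,1].$$

**Lemma 3.** *(a) If $L\le p$ and $L'\le p'$ entrywise for stochastic kernels $p,p'$, then $e(L,L')\le\max_x\|p(\cdot|x)-p'(\cdot|x)\|_1$.*

*(b) For every $x$, $\delta_L(x)\le e(L,L')+b_{L'}(x)+\delta_{L'}(x)$.*

*(c) $D_n(L)\le e(L,L')+2B_n(L')+2D_n(L')$.*

*Proof.* See Appendix A.5. ∎

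### 4.1 Importance-Weighted Audits

Let $R$ be the smallest power of two with $R\ge T$. Put $Q=\log_2R+2$ and $\kappa=320QN$. We take $C_0$ large enough that $\iota\ge2Q$.

**Phases, rounds and channels.** The algorithm runs in phases $k=1,2,4,\dots,R$, each of which starts from scratch. In phase $k$, set

$$\tau=Nc\sqrt{R/k}.$$

Episodes are grouped into *rounds* of $Q$ episodes, numbered from 1 within the phase. There are $Q$ *channels*: a base channel, and one for each $j=0,\dots,\log_2R$. Every channel fixes a policy at the start of a round. The channels are then assigned to the round's episodes by a uniformly random permutation.

**Blocks.** For $2^j\le R/k$, the *blocks* of scale $j$ are the intervals of rounds $\{(l-1)2^j+1,\dots,l2^j\}$ with $l\ge1$. The longest blocks are called *frames*. For any interval $I$ of rounds, write

$$\sigma(I)=c\sqrt{|I|}.$$

At the start of a block $I$ of scale $j$, channel $j$ selects at most one arm to audit. Each arm is selected with probability $\sigma(I)/\tau\le1/N$, independently across blocks. A channel with no audit in progress plays the base policy and discards its observations.

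**Estimates and evidence.** Each arm has a current window of rounds. A *run* is either one audit or the base channel during one frame. For a run $\rho$, let $L_n^\rho[u,i)$ be the lower kernel of arm $n$ built from that run's data in rounds $u,\dots,i-1$.

In round $i$, let $u^\rho_{n,i}$ be the later of the start of the run and the start of the current window of arm $n$. Put $L^\rho_{n,i}=L_n^\rho[u^\rho_{n,i},i)$. We omit the superscript for the base run. The *evidence* of run $\rho$ against arm $n$ in round $i$ is

$$e^\rho_{n,i}=\max_{u^\rho_{n,i}\le u\le i}e\big(L_{n,i},\,L_n^\rho[u,i)\big).$$

**Audits.** In round $i$, an audit $\rho$ of arm $n$ on block $I$ calls Plan with $(L^\rho_{n,i},\kappa+1)$ for arm $n$ and with $(L_{y,i},0)$ for each $y\ne n$. It thus has a strong incentive to explore arm $n$ and none to explore the others.

The audit stops early if, after some round, the base channel's realized discounted reward since the start of $I$ exceeds its own by more than $55\kappa H^2\sigma(I)$.

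Whether or not it stops early, the audit reports only at the end of $I$. Let $e_y^\rho$ be its evidence against arm $y$, summed over the rounds it ran. Its *charges* $z_y$ are defined by

$$\hat z_n=\frac{e_n^\rho}{\sigma(I)},\qquad \hat z_y=\frac{e_y^\rho}{N\sigma(I)}\ \ (y\ne n),\qquad z_y=\frac{\hat z_y}{\max\{1,\sum_{y'}\hat z_{y'}\}}\ \ (y\in[N]).$$

The audit raises an *alarm* if $\sum_y\hat z_y\ge1$. In that case $\sum_yz_y=1$.

> **Algorithm 2: Unknown budgets, phase $k$**
>
> Set every score $A_n$ to 0 and open a window for every arm. In each round $i$:
>
> 1. The base channel plays $\mathrm{Plan}((L_{n,i},2)_n)$. The other channels play as described above.
> 2. Add the base evidence $e_{n,i}$ to $A_n$, for every $n$.
> 3. For each audit whose block ends now, add $\tau z_y$ to $A_y$, for every $y$.
> 4. Open a new window for arm $n$ if the frame ends or if $A_n\sqrt{\ell_n}\ge cR$, where $\ell_n$ is the length of its current window.
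> 5. If $k<R$ and the scores other than the $k$ largest sum to more than $6Q\iota k\tau$, start phase $2k$.

An incomplete final round is played with any feasible policy.

### 4.2 Regret Analysis

Define the effective number of drifting arms by

$$k^*=\min\Big\{k\in\mathbb N,\ k\ge1:\ \sum_{n>k}V_n\le Nk^{3/2}\sqrt{S\Gamma/T}\Big\}.$$

**Theorem 3.** *Algorithm 2 plays only feasible policies and uses no information about $V_1,\dots,V_N$. With probability at least $1-\eta$,*

$$\mathrm{Reg}(T)\le\tilde O\Big(H^2\Big[T^{2/3}\sum_{n=1}^N(S\Gamma V_n)^{1/3}+N\sqrt{S\Gamma k^*T}\Big]\Big).$$

*Proof Sketch.* Suppose $D_n$ sums to much more than $\sigma(I)$ on a block $I$. Then either $I$ belongs to a family of blocks with small total cost, or an audit of arm $n$ on $I$ would raise an alarm. That audit is selected with probability $\sigma(I)/\tau$, and an alarm adds $\tau$ to the scores. Hence the scores bound the unseen error.

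Conversely, evidence is bounded by the drift within a window. With windows of length $w$, the score $A_n$ grows by at most about $wV_n$. Step 4 enforces $w\lesssim(cR/A_n)^2$, so $A_n\lesssim(cR)^{2/3}V_n^{1/3}+\tau$.

Finally, the audit rate within a phase does not grow with the scores. The large weight $\kappa$ therefore affects only the $\sqrt T$ term. The full proof is in Appendix A.6. ∎

If at most $K\ge1$ arms drift, then $k^*\le K$. We also have $k^*\le1+\big(\sqrt{T/(S\Gamma)}\sum_nV_n/N\big)^{2/3}$, which gives

$$N\sqrt{S\Gamma k^*T}\le N\sqrt{S\Gamma T}+N^{2/3}\Big(S\Gamma\sum_nV_n\Big)^{1/3}T^{2/3}.$$

Together with Hölder's inequality, this shows that for fixed $S$ and $H$, Theorem 3 is never worse than the pooled rate of Section 1.2. When a single arm drifts, its drift term is smaller by a factor $N^{2/3}$. It matches the known-budget bound whenever $k^*=O(1)$ or the drift term dominates.

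Exact RMAB planning is intractable in general [15], so Theorem 3 is a statistical guarantee. For the Lagrangian criterion, the planning cost and the factor $k^*$ both disappear.

Run one copy of Algorithm 2 per arm, with $N=M=1$ and failure probability $\eta/N$. The copies share their rounds and permutations. At the start of each round, a *price rule* sets a price $\lambda\in[0,\bar\lambda]$ for that round. The rule may be any function of the earlier base episodes, scores and windows. During the round, copy $n$ uses the reward $(r_n(s,a)-\lambda a+\bar\lambda)/(1+\bar\lambda)$.

**Theorem 4.** *Apart from evaluating the price rule, this procedure runs in time polynomial in $N,S,H,T$. For every price rule, with probability at least $1-\eta$,*

$$\mathrm{Reg}_{\mathcal L}(T)\le\tilde O\Big((1+\bar\lambda)H^2\sum_{n=1}^N\big[(S\Gamma V_n)^{1/3}T^{2/3}+\sqrt{S\Gamma T}\big]\Big).$$

*Proof.* See Appendix A.7. ∎

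Theorem 4 replaces the $T^{4/5}$ term of [2] by $\sqrt T$. Its dependence on $N$, $T$ and every $V_n$ is optimal, by Theorem 2 with $M=N$ and price zero.

The policies in Theorem 4 are per-arm maximizers at the current price, which are also the policies to which the optimism step in [2] applies. They need not satisfy the hard constraint. We make no claim about the rule that activates the $M$ largest Whittle indices.

## 5 Wireless Scheduling Application

In the scheduling model of [2], the state of source $n$ is its age of information, which we cap at $S$. A scheduled source resets its age to 1 with unknown probability $q_n(t)$. Otherwise the age grows by one. Hence $\Gamma=2$, and we may take $V_n=2\sum_t|q_n(t+1)-q_n(t)|$.

A policy that never schedules some source never visits that source's active state-action pairs. The visitation condition of [2] then fails, while our results do not need it.

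Suppose $K\ge1$ sources are mobile, each with budget at most $V$, and the rest are static. For fixed $S$ and $H$, Theorem 3 gives

$$\mathrm{Reg}(T)\le\tilde O\big(KV^{1/3}T^{2/3}+N\sqrt{KT}\big).$$

The scheduler need not know $K$, $V$, or which sources move. Static sources do not appear in the drift term, whereas the pooled drift term is $N^{2/3}(KV)^{1/3}T^{2/3}$.

## 6 Conclusions and Future Work

We showed that the per-arm drift term $\sum_nV_n^{1/3}T^{2/3}$ is attainable without knowing any budget, even against the optimal constrained policy. It is optimal when $M=\Theta(N)$. Our results are theoretical, and the constants have not been optimized. We do not know whether the factor $\sqrt{k^*}$ is needed under hard constraints. The sharp dependence on $H$ and $\Gamma$, and on $M$ when $M\ll N$, also remains open, as does an extension of Theorem 3 to approximate planners.

## A Appendix

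We use the following standard fact throughout. Let $Y_i\in[0,1]$ be adapted, with conditional means $\mu_i$. For a fixed range of indices, with probability at least $1-2e^{-\iota}$,

$$\sum Y_i\le2\sum\mu_i+2\iota\qquad\text{and}\qquad\sum\mu_i\le2\sum Y_i+2\iota. \tag{1}$$

This is Markov's inequality applied to the supermartingales $\exp\sum(Y_i-(e-1)\mu_i)$ and $\exp\sum((1-1/e)\mu_i-Y_i)$.

### A.1 Proof of Lemma 1

(a) Fix $n,x,s'$ and a range of consecutive visits to $x$. Let $X$ count the transitions to $s'$ among these visits, and let $U$ be the sum of their conditional probabilities. For every $\mu>0$, the usual supermartingale gives

$$\mathbb E\exp\big(\mu X-(e^\mu-1)U\big)\le1 .$$

We need $(\sqrt X-\sqrt\iota)_+^2\le U$. Fix an integer $j>\iota$, and put $u=(\sqrt j-\sqrt\iota)^2$ and $e^\mu=\sqrt{j/u}$. On the event $\{X=j,\ U<u\}$, the inequality $\mu\ge1-e^{-\mu}$ gives

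$$\mu X-(e^\mu-1)U\ge j-2\sqrt{ju}+u=\iota .$$

This event therefore has probability at most $e^{-\iota}$. Take a union bound over $n,x,s'$, the range and $j$, and then divide by the number of visits.

(b) We have $C-(\sqrt C-\sqrt\iota)_+^2\le2\sqrt{C\iota}$ for all $C\ge0$. Cauchy–Schwarz then gives

$$b_L(x)\le2\sqrt{\Gamma\iota/\max\{C(x),1\}} .$$

Let $C_i(x)$ be the count before the $i$-th episode. Then $C_{i+1}(x)\le2H\max\{C_i(x),1\}$, so

$$\sum_i\frac{C_{i+1}(x)-C_i(x)}{\sqrt{\max\{C_i(x),1\}}}\le2\sqrt{2H\,C_{m+1}(x)} .$$

There are $2S$ pairs $x$, and their counts total $Hm$. The sum in (b) is thus at most

$$\frac1H\cdot2\sqrt{\Gamma\iota}\cdot2\sqrt{2H}\cdot\sqrt{2SHm}\le8c\sqrt m. \qquad ∎$$

### A.2 Proof of Lemma 2

Let $W_h$ be the model's optimal value function from slot $h$, with $W_{H+1}=0$. Let $W$ be the value of $W_1$ at the initial state.

*Lower bound on $W$.* Couple each model arm with the marked real trajectory of $\pi^*$. Up to and including the first break, the model arm moves as follows:

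- On a kept transition, it copies the real arm.
- On an exit, it moves to $\dagger$.
- On a miss, it moves according to $(L_n-P_n)_+/\delta_{L_n}$.

Since $\min\{L_n,P_n\}+(L_n-P_n)_+=L_n$, this is the model's transition law. After the first break, the two arms move independently under the same actions.

A controller of the model can realize this coupling. It samples each real transition and mark from their conditional law given the observed model transition, and it takes the actions of $\pi^*$ on the sampled states. This is a feasible randomized policy.

Compared with the real arm, model arm $n$ gains 0 if there is no break. It gains at least $(\theta_n-1)H$ if the first break is an exit, and at least $-H$ if it is a miss. Hence

$$W\ge J^*+H^2\sum_n\big[(\theta_n-1)B_n-D_n\big]. \tag{2}$$

*Sensitivity to one arm.* For all $h$, $s$ and $s_{-n}$,

$$0\le W_h(s,s_{-n})-W_h(\dagger,s_{-n})\le(1+\theta_n)H. \tag{3}$$

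For the left inequality, act as if arm $n$ were at $\dagger$, and note that its payoffs are nonnegative. For the right inequality, a controller starting from $(\dagger,s_{-n})$ can simulate a copy of arm $n$ from $s$ and follow the optimal policy for $(s,s_{-n})$. It loses only the payoff of that copy, which is at most $(1+\theta_n)H$. Both policies are feasible because the constraint involves only actions.

*Upper bound on $W$.* Let $\tilde L_n$ be the model kernel on $\mathcal S\cup\{\dagger\}$. Telescoping the Bellman equation along the real trajectory of $\pi$ gives

$$W-J(\pi)=\mathbb E\sum_h\Big[\sum_n\theta_nHb_{L_n}(x_{n,h})+\Big(\bigotimes_n\tilde L_n(\cdot|x_{n,h})-\bigotimes_nP_n(\cdot|x_{n,h})\Big)W_{h+1}\Big].$$

Replace the factors one at a time. The $n$-th difference equals $\sum_{s'\in\mathcal S}(L_n-P_n)(s'|x_{n,h})f(s')$, where $f(s')$ is an average over the other coordinates of $W_{h+1}(s',\cdot)-W_{h+1}(\dagger,\cdot)$. By (3), this difference is at most $(1+\theta_n)H\delta_{L_n}(x_{n,h})$. Therefore

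$$W\le J(\pi)+H^2\sum_n\big[\theta_n\beta_n+(1+\theta_n)\omega_n\big].$$

Combining this with (2) proves the lemma. ∎

### A.3 Proof of Theorem 1

With $\theta_n=1$, Lemma 2 gives $g\le\sum_n(D_n+\beta_n+2\omega_n)$ in each episode. By Lemma 1(a), the terms $D_n+2\omega_n$ sum over episodes to at most $3w_nV_n$.

Arm $n$ has at most $2T/w_n$ windows. By Lemma 1(b), Cauchy–Schwarz and (1), the terms $\beta_n$ sum to at most $16cT\sqrt{2/w_n}+2\iota$.

Substituting $w_n$ and using $V_n\le cT$ bounds the contribution of arm $n$ by $O((cT)^{2/3}V_n^{1/3}+c\sqrt T)$. ∎

### A.4 Proof of Theorem 2

Give the arms $n>M$ zero reward, and put $G=2^d$. Each arm $n\le M$ starts at the root of a binary tree of depth $d$. It moves to a uniformly random child under either action, so it is at one of the $G$ leaves in slot $d+1$.

From a leaf, the arm enters either a good or a bad absorbing state. The good state has reward 1, and all other states have reward 0. The probability of entering the good state is $1/2$ under the passive action and $1/2+\zeta\epsilon_n$ under the active action, where $\zeta=\pm1$. Set

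$$k_n=\max\{1,\lfloor(V_n^2T/G)^{1/3}\rfloor\}\le T/G,\qquad\epsilon_n=\tfrac18\sqrt{Gk_n/T}\le\tfrac18 .$$

For arm $n$, split the episodes into $k_n$ segments of length at most $2T/k_n$. Draw an independent uniform sign $\zeta$ for each arm, leaf and segment. The variation of arm $n$ is at most $4\epsilon_n(k_n-1)\le V_n$.

An optimal policy takes the better leaf action for all $M$ arms at once. Each wrong leaf action for arm $n$ costs $\epsilon_n(H-d-1)\ge\epsilon_nH/2$.

Fix an arm and an episode. Condition on the leaf reached, which is independent of the past and of the signs. Condition also on all signs except that of this leaf in the current segment. The expected number of earlier visits to this leaf in the segment is at most $2T/(k_nG)$. Each visit contributes KL divergence at most

$$2\epsilon_n\log\frac{1+2\epsilon_n}{1-2\epsilon_n}\le16\epsilon_n^2 .$$

The two possible laws of the history thus have KL divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The action is therefore wrong with probability at least $1/4$.

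Averaged over the signs, the regret is at least

$$\sum_{n\le M}\frac{T\epsilon_nH}{8}=\frac H{64}\sum_{n\le M}\sqrt{Gk_nT} .$$

Since $k_n\ge\max\{1,\frac12(V_n^2T/G)^{1/3}\}$ and $G\ge S/3$, some choice of signs gives the claim. ∎

### A.5 Proof of Lemma 3

(a) In each row, $\sum\max\{L,L'\}\le\sum\max\{p,p'\}=1+\frac12\|p-p'\|_1$.

(b) In each row, $\delta_L\le\sum(L-L')_++\delta_{L'}$. Moreover,

$$\sum(L-L')_+=\sum\max\{L,L'\}-1+b_{L'}\le e(L,L')+b_{L'} .$$

(c) Mark the trajectory of $\pi^*$ independently for $L$ and for $L'$. Let $\chi_h$ indicate that arm $n$ has no $L'$-break before slot $h$. The probability of some $L'$-break is

$$q=\mathbb E\sum_h\chi_h\,(b_{L'}+\delta_{L'})(x_{n,h})=H\big(B_n(L')+D_n(L')\big).$$

If an $L$-miss occurs, then either an $L'$-break occurs, or the miss occurs in a slot with $\chi_h=1$. Using (b),

$$HD_n(L)\le q+\mathbb E\sum_h\chi_h\,\delta_L(x_{n,h})\le2q+He(L,L'). \qquad ∎$$

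### A.6 Proof of Theorem 3

If $k^*>T$, the claim follows from $\mathrm{Reg}(T)\le NHT$. Assume from now on that $k^*\le T$. Fix a phase $k$, condition on the history at its start, and imagine that it continues to the end of the horizon.

#### Step 1: Virtual audits and the good event

Enlarge the process so that all $N$ possible audits are run on every block. They use the kernels of the episodes assigned to their channel, with independent transition randomness. The selected audit, if any, is the real one, and only its report enters the scores. The real process is a marginal of the enlarged one.

In the enlarged process, the selection for a block $I$ affects no run, score or window before the end of $I$. We may therefore reveal it at the end of $I$, after all $N$ reports are determined.

For a run $\rho$ and a round $i$, let $g_i^\rho$, $B^\rho_{n,i}$, $D^\rho_{n,i}$, $\beta^\rho_{n,i}$ and $\omega^\rho_{n,i}$ be the quantities of Section 3.2 for the run's model, averaged over the $Q$ episodes of the round. Lemmas 2 and 3(c) hold for these averages by linearity. Because the permutation is uniform, $\beta^\rho_{n,i}$ and $\omega^\rho_{n,i}$ are the conditional means of the run's realized values of $\frac1H\sum_hb$ and $\frac1H\sum_h\delta$. For any per-round quantity $f_i$, write $f(I)=\sum_{i\in I}f_i$.

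The *good event* consists of the following statements.

- **(G1)** Lemma 1(a) holds for every run.
- **(G2)** Inequality (1) holds for the realized values just described, for every run, arm and range of rounds.
- **(G3)** Consider any initial segment $I'$ of any audit $\rho$ on a block $I$. The realized base reward minus the audit's reward, divided by $H^2$, is within $N\sigma(I)$ of $g^\rho(I')-g(I')$.
- **(G4)** For every scale and range of blocks in $[1,R]$, inequality (1) holds for the indicator that some audit is selected. For ranges of completed blocks, it also holds for each selected charge $z_y$, for $\sum_{y>k}z_y$, and for the indicator that the selected audit raises an alarm. Here the conditional means are taken over the deferred selection, and the variables are 0 if no audit is selected.

Statement (G3) follows from the Azuma–Hoeffding inequality, because the per-round differences lie in $[-N,N]$ and $c\ge\sqrt{2\iota}$. There are polynomially many statements in total, and at most $Q$ phases. For large $C_0$, they hold in all phases with probability at least $1-\eta/2$.

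We work on this event. Fix any completed round $i^*$ of the phase, and let $A_n$ denote the score after it. For an interval $I\subseteq[1,i^*]$, define

$$\Lambda_n(I)=(c|I|)^{2/3}V_n(I)^{1/3}+\frac{|I|A_n}{R},\qquad\Lambda(I)=\sum_n\Lambda_n(I).$$

By Hölder's inequality, the sum of $\Lambda(I)$ over any family of disjoint intervals is at most

$$\bar\Lambda=(cR)^{2/3}\sum_nV_n^{1/3}+\sum_nA_n. \tag{4}$$

#### Step 2: The scores are small

**Lemma 4.** *For every $n$,*

$$A_n\le12Q\iota\tau+4Q(cR)^{2/3}V_n^{1/3}.$$

*If $k\ge k^*$, then also $\sum_{n>k}A_n\le6Q\iota k\tau$.*

*Proof.* Let $\Delta_{n,i}$ be the variation of arm $n$ over the rounds of its current window that precede round $i$. By (G1) and Lemma 3(a), $e^\rho_{n,i}\le\Delta_{n,i}$ for every run $\rho$. The conditional mean of the amount added to $A_n$ by a block $I$ is therefore at most

$$\tau\cdot\frac{\sigma(I)}\tau\Big[\frac{\Delta_n(I)}{\sigma(I)}+(N-1)\frac{\Delta_n(I)}{N\sigma(I)}\Big]\le2\Delta_n(I). \tag{5}$$

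Assume $A_n>0$, and let $i_0$ be the first round after which the score is at least $A_n/2$. In any later round, step 4 of the algorithm ensures that fewer than $w=(2cR/A_n)^2$ rounds of the current window have elapsed. Each $v_{n,t}$ is thus counted in at most $w$ of the later terms $\Delta_{n,i}$. Hence $\sum_{i_0<i\le i^*}\Delta_{n,i}\le wV_n$.

The score gained from round $i_0$ onward has three sources:

- The base evidence of round $i_0$, together with the blocks containing $i_0$, adds at most $1+(Q-1)\tau\le Q\tau$.
- Later base evidence adds at most $wV_n$.
- Blocks inside $(i_0,i^*]$ add at most $4wV_n+2\iota\tau$ per scale, by (5) and (G4).

It follows that $A_n/2\le3Q\iota\tau+4QwV_n$, that is,

$$A_n\le6Q\iota\tau+32Q(cR)^2V_n/A_n^2 .$$

So either $A_n\le12Q\iota\tau$ or $A_n^3\le64Q(cR)^2V_n$. This proves the first claim.

Every window has length at most $R/k$, so $\sum_i\Delta_{n,i}\le(R/k)V_n$. Applying (5) and (G4) to $\sum_{y>k}z_y$ gives

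$$\sum_{n>k}A_n\le4Q\frac Rk\sum_{n>k}V_n+2Q\iota\tau .$$

The inequality defining $k^*$ holds for all $k\ge k^*$. Since $R\le2T$, it gives $\frac Rk\sum_{n>k}V_n\le N\sqrt{2kRS\Gamma}\le k\tau$. This proves the second claim. ∎

#### Step 3: Errors along the played trajectories

**Lemma 5.** *Let $I\subseteq[1,i^*]$ be an initial segment of a run $\rho$.*

*(a) If $\rho$ plans with its own kernels $L^\rho_{n,i}$ for arm $n$, then $\beta^\rho_n(I)\le25(\sigma(I)+\Lambda_n(I))$.*

*(b) If $\rho$ plans with the base kernels $L_{n,i}$ for arm $n$, then $\omega^\rho_n(I)\le2e^\rho_n(I)+25(\sigma(I)+\Lambda_n(I))$.*

*Both parts apply to a base run.*

*Proof.* Let $m=|I|$. The interval $I$ lies in one frame, so a window between two window boundaries interior to $I$ has length at least $(cR/A_n)^2$. These boundaries therefore cut $I$ into at most $2+mA_n^2/(cR)^2$ pieces $F$. By Cauchy–Schwarz,

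$$\sum_F\sigma(F)\le\sqrt2\,\sigma(I)+mA_n/R .$$

On each piece, $L^\rho_{n,i}$ is built from exactly the earlier rounds of that piece. Lemma 1(b) and (G2) give $\beta_n^\rho(I)\le16\sum_F\sigma(F)+2\iota$. Since $\iota\le\sigma(I)$, this proves (a).

For (b), let $X=(cm)^{2/3}V_n(I)^{1/3}$. If $V_n(I)>0$, add a cut after every $\ell=\lceil(cm/V_n(I))^{2/3}\rceil$ rounds. The refined pieces satisfy

$$\sum_F\sigma(F)\le\sqrt2\,\sigma(I)+mA_n/R+X,\qquad\sum_F|F|V_n(F)\le X+V_n(I)\le2X .$$

The last inequality uses $V_n(I)\le2Qm\le cm$.

Let $i$ be a round in a piece $F$ that starts at $u$. Lemma 3(b) with $L'=L_n^\rho[u,i)$, together with (G1), gives

$$\delta_{L_{n,i}}(x)\le e^\rho_{n,i}+b_{L'}(x)+V_n(F).$$

By Lemma 1(b), the realized values of $\frac1H\sum_h\delta$ therefore sum over $I$ to at most $e_n^\rho(I)+8\sqrt2\,\sigma(I)+10\Lambda_n(I)$. Applying (G2) proves (b). ∎

#### Step 4: Audits detect errors along the optimal trajectory

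For the base channel, define

$$E_i=\sum_n\big(D_{n,i}+2\beta_{n,i}+3\omega_{n,i}\big).$$

Lemma 2 with $\theta_n=2$ gives $g_i+\sum_nB_{n,i}\le E_i$. Consequently,

$$g_i\le E_i,\qquad\sum_n(B_{n,i}+D_{n,i})\le2E_i. \tag{6}$$

**Lemma 6.** *Let $I\subseteq[1,i^*]$ be a block with $D_n(I)>111\sigma(I)$. Then at least one of the following holds:*

1. *$E(I)>\kappa\sigma(I)$;*
2. *$\Lambda(I)>N\sigma(I)$;*
3. *$\Lambda_n(I)>\sigma(I)$;*
4. *the virtual audit of arm $n$ on $I$ raises an alarm.*

*Proof.* Suppose that all four fail. Write $\sigma=\sigma(I)$, let $\rho$ be the audit, and let $I'$ be the set of rounds it ran. Since there is no alarm,

$$e_n^\rho(I')<\sigma,\qquad\sum_{y\ne n}e_y^\rho(I')<N\sigma .$$

For $y\ne n$, the audit uses the base kernel, so $B^\rho_{y,i}=B_{y,i}$ and $D^\rho_{y,i}=D_{y,i}$. Lemma 2 and (6) give

$$g_i^\rho+\kappa B^\rho_{n,i}\le2E_i+\sum_{y\ne n}\omega^\rho_{y,i}+D^\rho_{n,i}+(\kappa+1)\beta^\rho_{n,i}+(\kappa+2)\omega^\rho_{n,i}.$$

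We sum over $I'$ and bound each term on the right.

- Since (1) of the list fails, $2E(I')\le2\kappa\sigma$.
- By Lemma 5(b), $\sum_{y\ne n}\omega_y^\rho(I')\le2N\sigma+25N\sigma+25\Lambda(I)\le52N\sigma$.
- By Lemma 5(a), $\beta_n^\rho(I')\le50\sigma$.
- The inequality $\Lambda_n(I)\le\sigma$ implies $|I|V_n(I)\le\sigma$. The audit's kernel for arm $n$ uses only data from $I$. So (G1) gives $D_n^\rho(I')\le\sigma$ and $\omega_n^\rho(I')\le\sigma$.

Altogether,

$$g^\rho(I')+\kappa B_n^\rho(I')\le(53\kappa+52N+53)\sigma\le54\kappa\sigma .$$

Both terms on the left are nonnegative, as is $g(I')$. By (G3), the audit's reward shortfall on $I'$ is at most $(54\kappa+N)H^2\sigma\le55\kappa H^2\sigma$. The stopping rule was therefore not triggered, and $I'=I$.

We also have $B_n^\rho(I)\le54\sigma$. Lemma 3(c), applied in each round with $L=L_{n,i}$ and $L'=L^\rho_{n,i}$, now gives

$$D_n(I)\le\sigma+108\sigma+2\sigma=111\sigma .$$

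This is a contradiction. ∎

#### Step 5: Summing over blocks

Write $E=E([1,i^*])$ and $D=\sum_nD_n([1,i^*])$. The interval $[1,i^*]$ meets at most $k$ frames, and each frame has $\sigma=\tau/N$. The base evidence against arm $n$ totals at most $A_n$. Applying Lemma 5 in each frame gives

$$E\le D+125(k\tau+\bar\Lambda)+6\sum_nA_n. \tag{7}$$

Partition $[1,i^*]$ into complete frames and at most one block of each shorter length. Call these blocks *roots*. Their values of $\sigma$ sum to at most $4k\tau/N$.

Call a block *$n$-heavy* if $D_n(I)>111\sigma(I)$. A single round is never heavy, so the maximal non-heavy blocks partition each root. Each such block is either a root or one of the two halves of a heavy block. The two halves of $I$ have total $\sigma$ equal to $\sqrt2\,\sigma(I)$. Since $111\sqrt2<157$,

$$D\le444k\tau+157\sum_n\ \sum_{\substack{I\subseteq[1,i^*]\\ I\ n\text{-heavy}}}\sigma(I). \tag{8}$$

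Split the double sum according to the four cases of Lemma 6. There are fewer than $Q$ scales, and the blocks of one scale are disjoint.

- Case 1 contributes at most $QNE/\kappa=E/320$.
- Cases 2 and 3 contribute at most $Q\bar\Lambda$ each, by (4).
- In case 4, $\sigma(I)$ equals $\tau$ times the selection probability of the audit. Each selected audit that raises an alarm adds exactly $\tau$ to $\sum_nA_n$. By (G4), this case contributes at most $2\sum_nA_n+2Q\iota\tau$.

Substitute these bounds into (8) and then (7). Since $157/320<1/2$, the term in $E$ can be moved to the left side. Using $\sum_nA_n\le\bar\Lambda$, we obtain

$$E=O\big(Q\bar\Lambda+Q\iota k\tau\big). \tag{9}$$

#### Step 6: The cost of the audits

Consider any initial segment $I'$ of an audit $\rho$ on a block $I$. Before the last round of $I'$, its shortfall divided by $H^2$ is at most $55\kappa\sigma(I)$. The last round adds at most $N$. By (G3),

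$$g^\rho(I')-g(I')\le55\kappa\sigma(I)+N+N\sigma(I)\le56\kappa\sigma(I).$$

At block length $m$, with $\sigma=c\sqrt m$, (G4) bounds the number of selected audits by $2(R/m)N\sigma/\tau+2\iota$. Their values of $\sigma$ thus sum to at most $4\iota c\sqrt{kR}$.

Outside audits, all channels play the base policy. By (6), the sum of the averaged gaps $g$ over all channels and all rounds up to $i^*$ is at most

$$QE+224\,Q\kappa\iota c\sqrt{kR}. \tag{10}$$

#### Step 7: Summing over phases

The scores other than the $k$ largest sum to at most $\sum_{n>k}A_n$. By Lemma 4, a phase with $k\ge k^*$ never exceeds the threshold in step 5 of the algorithm. Every phase that is reached therefore has $k<2k^*$.

In each phase, take $i^*$ to be the round before its last completed round. The threshold is not exceeded after round $i^*$. For $k<R$ this holds because the phase continued, and for $k=R$ it holds because $R\ge k^*$. Bounding the $k$ largest scores by Lemma 4 gives

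$$\sum_nA_n\le18Q\iota k\tau+4Q(cR)^{2/3}\sum_nV_n^{1/3}.$$

Recall that $k\tau=Nc\sqrt{kR}$ and $R\le2T$. By (4) and (9), the quantity (10) is

$$\tilde O\big(\Phi+N\sqrt{S\Gamma k^*T}\big).$$

There are at most $Q$ phases. The omitted rounds, including an incomplete final one, cost $O(Q^2NH)$ in total.

Finally, return to the real process and condition on the policies chosen at the start of a round. The round's regret lies in $[0,QNH]$. Its mean over the permutation is $H^2$ times the sum of the averaged gaps of the $Q$ channels. One more application of (1), with failure probability at most $\eta/2$, bounds $\mathrm{Reg}(T)$ by twice the sum of these means plus $O(QNH\iota)$. This proves Theorem 3. ∎

### A.7 Proof of Theorem 4

For a single-arm copy, $k^*=1$ and the first phase never ends. Planning is backward induction on $S+1$ states, and each evidence value is a maximum over at most $T$ starting rounds. This gives the running time.

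The proof of Theorem 3 uses rewards in two places. Lemmas 2 and 3 are applied to one episode at a time. The stopping rule and (G3) compare channels within the same round. The proof is therefore unchanged if the rewards in $[0,1]$ vary between rounds, provided two conditions hold:

- The rewards are determined at the start of each round.
- They do not depend on selections for unfinished blocks, so that Step 1 can still defer those selections.

A price rule meets both conditions in the joint filtration of all copies, since it uses only earlier base episodes, scores and windows.

With probability at least $1-\eta/N$, copy $n$ thus has regret

$$\tilde O\Big(H^2\big[(S\Gamma V_n)^{1/3}T^{2/3}+\sqrt{S\Gamma T}\big]\Big)$$

for its rescaled rewards. The Lagrangian splits across arms, and its policy-independent terms cancel in the regret. Hence $\mathrm{Reg}_{\mathcal L}(T)$ equals $1+\bar\lambda$ times the sum of these $N$ regrets. A union bound over the arms completes the proof. ∎
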